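# On attainability under nonconvex constraints, flag-closed sets and exact Frank-Wolfe theorems for quadratic constraints and objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which semialgebraic constraints can be added, without loss of attainability, to all problems with a linear objective over a convex semialgebraic set without asymptotes, auxiliary variables being allowed. These constraints are exactly the *flag-closed* sets introduced here, and any finite number of them can be imposed together. In particular, a finite infimum over a polyhedron under polynomial inequalities is attained whenever the objective and each constraint function is either a convex polynomial, or has degree at most three and is bounded below on the polyhedron. A quadratic inequality over a polyhedron fails to be flag-closed exactly if one of two explicit obstructions occurs. Likewise, two explicit obstructions decide whether a quadratic objective attains every finite infimum over the asymptote-free convex subsets of a polyhedron.

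**Keywords** — Attainability, Frank-Wolfe theorem, quadratically constrained quadratic optimization, cubic optimization, semialgebraic sets

**AMS Subject Classification:** 90C20, 90C23, 90C26

## 1 Introduction

We study the problem

$$p^*=\inf\{f_0(x): x\in M\},\qquad M=\{x\in P: f_j(x)\le b_j\ \text{ for all } j\in[1\!:\!m]\},\tag{OP}$$

where $P\subseteq\mathbb R^n$ is a nonempty polyhedron, $f_0,\dots,f_m$ are polynomials, and $[1\!:\!m]=\{1,\dots,m\}$. A finite value $p^*$ is *attained* if $f_0(x)=p^*$ for some $x\in M$.

The Frank-Wolfe theorem [11] guarantees attainability if $m=0$ and $f_0$ is quadratic. Bomze and Yıldırım [7] recently derived it from an irreducibility property of copositive matrices over polyhedral cones, and asked how far this extends beyond polyhedra. They also collect the classical counterexamples. One nonconvex quadratic constraint can destroy attainability, and so can two convex quadratic constraints combined with a nonconvex quadratic objective.

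These examples show that hypotheses are needed, but they do not tell harmful functions from harmless ones. Convexity is not the dividing line. The constraint $x_1x_2\ge1$ causes trouble already for a linear objective. The constraint $x_2\le x_1^2$ does so together with a single convex quadratic constraint. By contrast, we will see that $x_1x_2\le1$ can be added to every convex polynomial problem. Our aim is to find the exact boundary.

### 1.1 Our contribution; organization of the paper

An unbounded sequence can escape in several directions at different speeds. We record these directions in a *flag*. A set is *flag-closed* if it contains the far-out points of every flag along which one of its sequences escapes. With this notion we prove four results.

1. **The largest class of constraints** (Theorem 4.2). A semialgebraic set is flag-closed if and only if it preserves attainability for all linear objectives over asymptote-free convex semialgebraic sets, in the same or more variables. Consequently, nonconvex constraints that pass this test one at a time also pass it jointly.

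2. **Quadratic constraints** (Theorem 3.1). A quadratic inequality over a polyhedron is flag-closed if and only if it has neither a hyperbolic nor a parabolic obstruction. Either obstruction is exposed by a linear objective, linear constraints and at most one convex quadratic constraint, using auxiliary variables.

3. **Quadratic objectives** (Theorem 3.2). A quadratic function attains every finite infimum over the asymptote-free convex subsets of a polyhedron if and only if it has neither a parabolic nor a bilinear obstruction. Either obstruction is exposed by linear constraints and two convex quadratic constraints, again using auxiliary variables.

4. **A Frank-Wolfe theorem for systems** (Theorem 4.1). In (OP), one may mix any number of convex polynomials, polynomials of degree at most three that are bounded below on $P$, and quadratic functions without the obstructions of item 2.

The characterizations in items 1–3 concern a fixed set or function combined with *all* problems of the stated type. An individual instance may of course have a solution despite an obstruction.

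Section 2 develops flags. Section 3 treats quadratic and cubic functions. Section 4 reviews the literature, proves the general theorem and its converse, and discusses examples. Elementary facts on convexity are proved in an appendix, Section 5.

### 1.2 Notation; background on polyhedra and semialgebraic sets

We write $\|\cdot\|$ for the Euclidean norm and $\alpha'$ for the linear part of an affine map $\alpha$. A convex set is *asymptote-free* if all its linear images, including the set itself, are closed. Klee [14] showed that, for closed convex sets, this means the absence of flat asymptotes.

We use Hoffman's bound [12] in the following form. If $P$ is a polyhedron, $\ell$ is affine and $P_0=\{x\in P:\ell(x)=0\}$ is nonempty, then for some $L>0$,

$$\operatorname{dist}(x,P_0)\le L\,|\ell(x)|\quad\text{for all }x\in P.\tag{1}$$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. The following facts are needed only in Section 4.2; see [6, 9]. Affine images of semialgebraic sets are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function on a half-line $[u_0,\infty)$ is eventually monotone and twice continuously differentiable, and its derivative is semialgebraic.

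## 2 Flag-closed sets

A *flag* in $\mathbb R^n$ is a tuple $\varphi=(z;d_1,\dots,d_r)$ of vectors, where $r\ge0$. Its *flat* is $z+\operatorname{span}\{d_1,\dots,d_r\}$. A sequence $(x^k)$ *follows* $\varphi$ if there are real numbers $t_{i,k}$ with

$$x^k=z+\sum_{i=1}^r t_{i,k}\,d_i+o(1),\qquad \frac{t_{i,k}}{t_{i+1,k}}\to+\infty\ \text{ for } i\in[1\!:\!r],\qquad t_{r+1,k}:=1.\tag{2}$$

This description of escape to infinity is the one underlying the astral space of Dudík, Schapire and Telgarsky [10].

For $S\subseteq\mathbb R^n$ and $d\in\mathbb R^n$, put

$$S[d]=\{x: x+td\in S\text{ for all sufficiently large }t\}.$$

We say that $S$ *contains* $\varphi$ if $z\in S[d_1][d_2]\cdots[d_r]$. In words, $z+\sum_i t_id_i\in S$ if $t_r$ is large, then $t_{r-1}$ is large depending on $t_r$, and so on up to $t_1$. A property holds *far out on* $\varphi$ if the set of points having it contains $\varphi$. Clearly, a set containing $\varphi$ meets the flat of $\varphi$, and if two sets contain $\varphi$, so does their intersection.

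**Definition 2.1.** A set $S$ is *flag-closed* if it contains every flag that is followed by a sequence in $S$.

A function $f$ is *regular at level $b$* on a polyhedron $P$ if the following holds: whenever a sequence $(x^k)$ in $P$ follows $\varphi$ and $\limsup_k f(x^k)\le b$, then $f\le b$ far out on $\varphi$.

For $r=0$, the first condition is ordinary closedness. Regularity on $P$ passes to smaller polyhedra.

**Lemma 2.1.**

*(i) Every sequence in $\mathbb R^n$ has a subsequence that follows a flag.*

*(ii) For an affine map $\alpha$, let $\alpha\varphi=(\alpha(z);\alpha'd_1,\dots,\alpha'd_r)$. If $(x^k)$ follows $\varphi$, then $(\alpha(x^k))$ follows $\alpha\varphi$. Moreover, $\alpha^{-1}(S)$ contains $\varphi$ if and only if $S$ contains $\alpha\varphi$.*

*(iii) Suppose that $d_j\in\operatorname{span}\{d_1,\dots,d_{j-1}\}$. Deleting $d_j$ gives a flag that is contained in the same sets as $\varphi$ and is followed by every sequence following $\varphi$.*

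*(iv) Let $(x^k)$ follow $\varphi$ and let $\ell$ be an affine function. Either $\ell$ vanishes on the flat of $\varphi$ and $\ell(x^k)\to0$, or $\ell(x^k)$ eventually has a constant sign and stays away from zero. In the second case, $\ell$ has the same strict sign far out on $\varphi$.*

*Proof.* (i) If there is a bounded subsequence, take $r=0$. Otherwise assume that $x^k/\|x^k\|\to d_1$, and put $t_{1,k}=d_1^\top x^k$. The vectors $x^k-t_{1,k}d_1$ lie in $d_1^\perp$ and have norm $o(t_{1,k})$. Apply induction on the dimension to them.

(ii) The first claim follows from (2), and the second from $(\alpha^{-1}(S))[d]=\alpha^{-1}(S[\alpha'd])$.

(iii) The set $S[d_1]\cdots[d_{j-1}]$ is invariant under translations in $\operatorname{span}\{d_1,\dots,d_{j-1}\}$, so $[d_j]$ leaves it unchanged. In (2), the term $t_{j,k}d_j$ is absorbed by the earlier terms.

(iv) Let $j$ be the first index with $\ell'(d_j)\ne0$. Then $\ell(x^k)/t_{j,k}\to\ell'(d_j)$, and $\ell$ has the sign of $\ell'(d_j)$ far out on $\varphi$. If there is no such index, then $\ell$ equals $\ell(z)$ on the flat, and $\ell(x^k)\to\ell(z)$. $\square$

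By (iii), we may and do assume that the directions of a given flag are linearly independent.

**Lemma 2.2.**

*(i) Polyhedra are flag-closed. So are finite intersections, finite unions and affine preimages of flag-closed sets.*

*(ii) Affine images of a flag-closed set are closed.*

*(iii) If $f$ is regular at level $b$ on $P$, then $\{x\in P:f(x)\le b\}$ is flag-closed.*

*(iv) Let $M\subseteq P$ be flag-closed and let $p^*=\inf_M f$ be finite. If $f$ is regular at level $p^*$ on $P$, then $p^*$ is attained.*

*Proof.* (i) Closed half-spaces are flag-closed by Lemma 2.1(iv). For intersections use the definition, for unions pass to a subsequence, and for preimages use Lemma 2.1(ii).

(ii) Let $x^k\in S$ and $\alpha(x^k)\to y$. We may assume that $(x^k)$ follows a flag. By Lemma 2.1(iv), each component of $\alpha-y$ vanishes on its flat, and $S$ meets this flat.

(iii) This follows from (i) and the definition.

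(iv) Take a minimizing sequence that follows a flag. Both $M$ and $\{x:f(x)\le p^*\}$ contain this flag, so they intersect. $\square$

The next lemma shortens a flag. Moving back along a recession direction is a familiar step in proofs of the Frank-Wolfe theorem; cf. [5, 11, 13].

**Lemma 2.3.** *Let a sequence $(x^k)$ in a polyhedron $P$ follow $\varphi$, with $r\ge1$. Then $d:=d_1$ is a recession direction of $P$. After passing to a subsequence, there are an affine map $\pi$ with $\pi(x)\in x+\mathbb Rd$ for all $x$, and a flag $\varphi'$ with $r-1$ directions, such that:*

*(i) the points $y^k=\pi(x^k)$ lie in $P$ and follow $\varphi'$;*

*(ii) $x^k=y^k+\tau_kd$, where $\tau_k/(1+\|y^k\|)\to+\infty$;*

*(iii) the flat of $\varphi'$ lies in the flat of $\varphi$;*

*(iv) if a set $T$ contains $\varphi'$, then $T+\mathbb Rd$ contains $\varphi$.*

*Proof.* Let $P$ be defined by finitely many affine inequalities $\ell_j\ge0$. Since $x^k/t_{1,k}\to d$, all $\ell_j'(d)$ are nonnegative. If all of them vanish, put $\tau(x)=d^\top x/\|d\|^2$. Otherwise, pass to a subsequence on which the same index $j$ minimizes $\ell_j(x^k)/\ell_j'(d)$ among those with $\ell_j'(d)>0$, and put $\tau=\ell_j/\ell_j'(d)$.

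In both cases, $\pi(x)=x-\tau(x)d$ maps $x^k$ into $P$, and $\pi'd=0$. Let $\varphi'=(\pi(z);\pi'd_2,\dots,\pi'd_r)$. Then (i) and (iii) hold. Statement (ii) follows from $\tau(x^k)=t_{1,k}+O(t_{2,k})$ and $\|y^k\|=O(t_{2,k})$. Finally, if $T$ contains $\varphi'$, then it contains $\pi\varphi$. Hence $\pi^{-1}(T)$, which is a subset of $T+\mathbb Rd$, contains $\varphi$. $\square$

In the convex case, our notions recover known ones. The following statements are essentially classical [3, 14, 17] and are proved in Section 5.

**Proposition 2.1.**

*(i) A convex polynomial is regular at every level on $\mathbb R^n$.*

*(ii) A convex set is flag-closed if and only if it is asymptote-free.*

*(iii) If $h:[u_0,\infty)\to\mathbb R$ is continuous and convex with $h(u)/u\to\infty$, then its epigraph is flag-closed.*

## 3 Implications for quadratic and cubic functions

In Sections 3.1 and 3.2, $P$ is a nonempty polyhedron with recession cone $K$, and

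$$q(x)=x^\top Qx+2c^\top x+\gamma$$

with $Q$ symmetric. We call $d\in K$ *isotropic* if $d^\top Qd=0$. Its *slope* is the affine function $s_d(x)=2d^\top(Qx+c)$. For isotropic $d$ and all real $t$,

$$q(x+td)=q(x)+t\,s_d(x),\qquad s_d(x+td)=s_d(x).\tag{3}$$

We consider a hyperbolic, a parabolic and a bilinear obstruction for $q$ on $P$. Only the first depends on a level $b$.

**(Hyp$_b$)** There are an isotropic $d\in K$ and points $z,w\in P$ with
$$s_d(w)<0=s_d(z),\qquad q(z)>b.$$

**(Par)** There are an isotropic $d\in K$, a direction $e\in K$ and a point $w\in P$ with
$$s_d(w)>0,\qquad d^\top Qe=0,\qquad e^\top Qe<0.$$

**(Bil)** There are isotropic $d,e\in K$ with $d^\top Qe=0$, and points $z,w,w'\in P$ with
$$s_d(z)=s_e(z)=0,\qquad s_e(w)<0=s_d(w),\qquad s_d(w')>0.$$

### 3.1 Exact characterization – quadratic constraints

**Theorem 3.1.** *Let $b\in\mathbb R$ and $S=\{x\in P:q(x)\le b\}$. The following are equivalent.*

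*(i) Neither (Hyp$_b$) nor (Par) holds.*

*(ii) $q$ is regular at level $b$ on $P$.*

*(iii) $S$ is flag-closed.*

*(iv) Every finite infimum of a linear function of $(x,y)$, where $y$ is any vector of auxiliary variables, subject to $x\in S$, linear constraints and at most one convex quadratic inequality, is attained.*

*Proof.* (i) $\Rightarrow$ (ii): Let $(x^k)$ in $P$ follow $\varphi$, with $\limsup q(x^k)\le b$. We use induction on $r$. The case $r=0$ holds by continuity.

Let $r\ge1$ and $d=d_1\in K$. Then $d^\top Qd=\lim q(x^k)/t_{1,k}^2\le0$. If $d^\top Qd<0$, then $\{q\le b\}[d]=\mathbb R^n$, and we are done. So let $d$ be isotropic and write $s=s_d$. Lemma 2.1(iv) leaves three cases.

*Case 1: $s<0$ far out on $\varphi$.* By (3),

$$\{s<0\}[d]=\{s<0\}\subseteq\{q\le b\}[d].$$

Hence $\{q\le b\}$ contains $\varphi$.

*Case 2: $s>0$ far out on $\varphi$.* We show that (Par) holds, using only that $q(x^k)$ is bounded above. Let $j\ge2$ be the first index with $d^\top Qd_j\ne0$, and put $j=r+1$ if there is none. Then $s(x^k)\ge\kappa\,t_{j,k}$ for some $\kappa>0$ and all large $k$. Define

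$$e^k=\sum_{i<j}t_{i,k}\,d_i,\qquad\text{so that}\quad d^\top Qe^k=0.$$

For each inequality $\ell\ge0$ defining $P$, the first nonzero number among $\ell'(d_1),\dots,\ell'(d_r)$, if any, is positive. Thus $e^k\in K$ for large $k$.

The vector $x^k-t_{1,k}d$ is the sum of $e^k-t_{1,k}d=O(t_{2,k})$ and a vector of norm $O(t_{j,k})$. Since $d^\top Qd=d^\top Qe^k=0$, we obtain from (3) that

$$q(x^k)=q(x^k-t_{1,k}d)+t_{1,k}\,s(x^k)\ \ge\ (e^k)^\top Qe^k-O(t_{2,k}t_{j,k})+\kappa\,t_{1,k}t_{j,k}.$$

The sum of the last two terms tends to $+\infty$. Hence $(e^k)^\top Qe^k<0$ for large $k$, and (Par) holds with $e=e^k$ and $w=x^k$. So this case cannot occur.

*Case 3: $s$ vanishes on the flat of $\varphi$.* Suppose first that $s(x^k)<0$ for some $k$. As (Hyp$_b$) fails, every point of $P$ in the flat satisfies $q\le b$. Since $P$ contains $\varphi$, we are done.

Otherwise $s(x^k)\ge0$ for all $k$. Lemma 2.3 and (3) give

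$$q(y^k)=q(x^k)-\tau_ks(x^k)\le q(x^k)$$

for large $k$. By induction, $T=\{q\le b,\ s=0\}$ contains $\varphi'$. By (3) we have $T+\mathbb Rd=T$, so $T$ contains $\varphi$.

(ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv): Apply Lemma 2.2 and Proposition 2.1(i).

(iv) $\Rightarrow$ (i): If (Hyp$_b$) holds, minimize $\varepsilon$ subject to

$$x\in S,\qquad x=z+\varepsilon(w-z)+td,\qquad 0\le\varepsilon\le1,\qquad t\ge0.$$

Here $q(x)=q(z+\varepsilon(w-z))+t\varepsilon\,s_d(w)$. Every $\varepsilon\in(0,1]$ is feasible for large $t$, whereas $\varepsilon=0$ is not.

If (Par) holds, then for $u,v\ge0$ the point $x=w+ue+vd$ lies in $P$, and

$$q(x)-b=s_d(w)\,\bigl(v-h(u)\bigr),\qquad h(u):=\frac{b-q(w+ue)}{s_d(w)}.\tag{4}$$

The function $h$ is a strictly convex quadratic. Minimize $\varepsilon\ge0$ over these points, subject to $x\in S$ and the convex constraint $v\ge h(u-\varepsilon)+1$. Again $\varepsilon=0$ is infeasible. Every $\varepsilon>0$ is feasible with $v=h(u)$ and $u$ large, because $h(u)-h(u-\varepsilon)\to\infty$. $\square$

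**Corollary 3.1.** *A quadratic function that is bounded below on $P$ is regular at every level on $P$.*

*Proof.* Boundedness along rays gives $e^\top Qe\ge0$ for all $e\in K$, and $s_d\ge0$ on $P$ for all isotropic $d$. This excludes (Par) and (Hyp$_b$). $\square$

### 3.2 Exact characterization – quadratic objectives under convex constraints

If the feasible set is convex, a hyperbolic obstruction in the objective does no harm by itself. It matters only when a second direction is present, as in (Bil).

**Theorem 3.2.** *The following are equivalent.*

*(i) Neither (Par) nor (Bil) holds.*

*(ii) For every asymptote-free convex set $C\subseteq P$, the infimum of $q$ over $C$ is attained if it is finite.*

*(iii) Every finite infimum of $q(x)$ subject to $x\in P$, linear constraints and at most two convex quadratic inequalities in $(x,y)$, where $y$ is any vector of auxiliary variables, is attained.*

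*Proof.* (i) $\Rightarrow$ (ii): Let $p^*=\inf_Cq$ be finite, and let a minimizing sequence $(x^k)$ follow $\varphi$. We use induction on $r$, for all sets $C$ simultaneously. The case $r=0$ is clear.

Let $r\ge1$. Then $d=d_1$ is a recession direction of the closed convex set $C$. As before, $d^\top Qd\le0$. Since $q$ is bounded below on $C$, the direction $d$ is isotropic and $s:=s_d\ge0$ on $C$. Apply Lemma 2.3. Passing to a further subsequence, we have one of two cases.

*Case 1: $s(x^k)=0$ for all $k$.* Put

$$C'=P\cap\pi\bigl(C\cap\{s=0\}\bigr).$$

This convex set is asymptote-free by Lemma 2.2 and Proposition 2.1(ii). By (3), every value of $q$ on $C'$ is also a value of $q$ on $C$. The points $y^k\in C'$ satisfy $q(y^k)=q(x^k)$ and follow the shorter flag $\varphi'$. By induction, $p^*$ is attained on $C'$, hence on $C$.

*Case 2: $s(x^k)>0$ for all $k$.* By Case 2 in the proof of Theorem 3.1, $s$ is not positive far out on $\varphi$. So $s$ vanishes on the flat of $\varphi$, and $s(x^k)\to0$. The polyhedron $P_0=\{x\in P:s(x)=0\}$ is therefore nonempty. Its recession cone is $K_0=\{e\in K:d^\top Qe=0\}$.

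Now $s$ takes a positive value on $P$. As (Par) fails on $P$, the matrix $Q$ is copositive over $K_0$, so (Par) fails on $P_0$. Moreover, a hyperbolic obstruction on $P_0$ would yield (Bil) on $P$, with $w'=x^1$. By Theorem 3.1, $q$ is regular at level $p^*$ on $P_0$.

By (1), there are points $\hat y^k\in P_0$ with $\|\hat y^k-y^k\|\le L\,s(x^k)\to0$. They follow $\varphi'$. For a constant $L'$ and all large $k$, Lemma 2.3(ii) gives

$$q(\hat y^k)\le q(y^k)+L'(1+\|y^k\|)\,s(x^k)\le q(y^k)+\tau_k\,s(x^k)=q(x^k).$$

Hence $T=\{q\le p^*,\ s=0\}$ contains $\varphi'$, and so $T=T+\mathbb Rd$ contains $\varphi$. Since $C$ contains $\varphi$ as well, $C\cap T\ne\emptyset$.

(ii) $\Rightarrow$ (iii): The feasible set is flag-closed. By Lemma 2.2(ii), its projection to the $x$-space is an asymptote-free convex subset of $P$.

(iii) $\Rightarrow$ (i): Suppose that (Par) holds. Use (4) with $b=0$, and minimize $q(x)$ subject to

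$$x=w+ue+vd,\qquad u,v,\varepsilon\ge0,\qquad v\ge h(u-\varepsilon)+1,\qquad v\ge h(u)+\varepsilon.$$

All feasible points have $v>h(u)$, that is, $q(x)>0$. For each $\varepsilon>0$, the choice $v=h(u)+\varepsilon$ is feasible for large $u$ and gives $q(x)=\varepsilon s_d(w)$. So the infimum is zero and is not attained.

Suppose that (Bil) holds. Scale $d$ and $e$ so that $s_d(w')=1$ and $s_e(w)=-2$, and put $\kappa=s_e(w')$. For $\alpha,\beta,u,v\ge0$ with $\alpha+\beta\le1$, the point

$$x=z+\alpha(w-z)+\beta(w'-z)+ue+vd$$

lies in $P$, and

$$q(x)=g(\alpha,\beta)+\beta v+u(\kappa\beta-2\alpha),\qquad g(\alpha,\beta):=q\bigl(z+\alpha(w-z)+\beta(w'-z)\bigr).$$

Choose $L>0$ with $g(\alpha,\beta)\ge q(z)-L(\alpha+\beta)$ on this triangle, and choose $\lambda$ with $2\lambda>L$. Impose the two convex constraints

$$\beta\ge\alpha^2,\qquad v\ge(u+\lambda)^2-\kappa u+L.$$

Every feasible point satisfies

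$$q(x)\ \ge\ q(z)-L\alpha+\alpha^2(u+\lambda)^2-2\alpha u\ =\ q(z)-1+\bigl(\alpha(u+\lambda)-1\bigr)^2+(2\lambda-L)\alpha.$$

Thus $q(x)>q(z)-1$. Now let $\alpha\searrow0$, with $u=1/\alpha-\lambda$ and with equality in both convex constraints. These points are eventually feasible, and $q(x)\to q(z)-1$. $\square$

**Remark 1.** Condition (i) holds if $q$ is bounded below on $P$, by the proof of Corollary 3.1. It holds if $q$ is bounded above on $P$, since then all slopes are nonpositive.

It also holds if $q$ is quasi-convex on $P$. Indeed, under (Par), formula (4) exhibits a nonconvex sublevel set. Under (Bil), $q$ is constant on the ray $z+\mathbb R_+d$, but unbounded above on the midpoints between this ray and $w'$. Thus Theorem 3.2 contains the quasi-convex attainability theorem of Luo and Zhang [16].

### 3.3 Cubic functions bounded below on a polyhedron

**Proposition 3.1.** *A polynomial $f$ of degree at most three that is bounded below on a nonempty polyhedron $P$ is regular at every level on $P$.*

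*Proof.* Adding a constant, assume that $f\ge0$ on $P$. Let $(x^k)$ in $P$ follow $\varphi$, with $\limsup f(x^k)\le b$. We use induction on $r$; the case $r=0$ is clear. Let $r\ge1$ and $d=d_1$. The cubic part of $f$ at $d$ equals $\lim f(x^k)/t_{1,k}^3=0$. Hence

$$f(x+td)=f(x)+t\,g(x)+t^2\ell(x)\tag{5}$$

with $g$ quadratic and $\ell$ affine. We claim that, for some $L>0$,

$$\ell(x)\ge0\quad\text{and}\quad g(x)\ge-L(1+\|x\|)\,\ell(x)\qquad\text{for all }x\in P.\tag{6}$$

To see this, let $\hat K$ be the closed cone generated by $\{1\}\times P$, which is polyhedral. Let $F$ be the cubic form with $F(1,x)=f(x)$. It is nonnegative on $\hat K$ and vanishes at $a=(0,d)\in\hat K$. Thus

$$F(y+ta)=F(y)+t\,G(y)+t^2\Lambda(y),$$

where the forms $G$ and $\Lambda$ satisfy $G(1,x)=g(x)$ and $\Lambda(1,x)=\ell(x)$. Letting $t\to\infty$ shows that $\Lambda\ge0$ on $\hat K$, and that $G\ge0$ on $\hat K_0=\hat K\cap\{\Lambda=0\}$. By (1), each $y\in\hat K$ lies within distance $O(\Lambda(y))$ of $\hat K_0$. Since $\Lambda(y)=O(\|y\|)$, we get $G(y)\ge-L\|y\|\Lambda(y)$ for a suitable $L$. This proves (6).

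Apply Lemma 2.3 and put $\rho_k=L(1+\|y^k\|)=o(\tau_k)$. By (5),

$$f(x^k)-f(y^k)=\tau_k\bigl[g(y^k)+\rho_k\ell(y^k)\bigr]+\tau_k(\tau_k-\rho_k)\,\ell(y^k).$$

For large $k$, both terms on the right are nonnegative by (6), while the left side is bounded above. Therefore

$$f(y^k)\le f(x^k),\qquad \ell(y^k)=O(\tau_k^{-2}),\qquad g(y^k)\to0.$$

By induction, $f\le b$ far out on $\varphi'$. By Lemma 2.1(iv), $\ell$ vanishes on the flat of $\varphi'$. So $P_0=\{x\in P:\ell(x)=0\}$ contains $\varphi'$, and in particular it is nonempty.

By (1), there are points $\hat y^k\in P_0$ within distance $O(\tau_k^{-2})$ of $y^k$. They follow $\varphi'$, and $g(\hat y^k)\to0$ because $\|y^k\|=o(\tau_k)$. By (6), the quadratic $g$ is nonnegative on $P_0$. Corollary 3.1 now shows that $g=0$ far out on $\varphi'$.

Thus $T=\{f\le b,\ g=0,\ \ell=0\}$ contains $\varphi'$. By (5), $f\le b$ on $T+\mathbb Rd$, and this set contains $\varphi$. $\square$

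## 4 A Frank-Wolfe theorem with nonconvex constraints

### 4.1 The theorem and its relatives in the literature

For $m=0$, Andronov, Belousov and Shironin [1] extended the Frank-Wolfe theorem to cubic objectives; see also Klatte [13]. The case where all $f_j$ are convex polynomials is due to Belousov; see [3].

Luo and Zhang [16] proved attainability for quasi-convex quadratic objectives under convex quadratic constraints, and for arbitrary quadratic objectives under one such constraint. Lee, Li and Pham [15] recently extended the latter result to one convex polynomial constraint, as conjectured in [3]. These one-constraint theorems are not covered by ours. Theorem 3.2 complements them by identifying the objectives for which the number of convex constraints is irrelevant.

Martínez-Legaz, Noll and Sosa [17, 18] showed that the asymptote-free convex sets are exactly the convex sets on which all quasi-convex quadratics attain their finite infima. Auslender [2], Özdaglar and Tseng [20], and Bertsekas and Tseng [4] give general sufficient conditions, also for nonconvex data, in terms of asymptotic and retractive directions. Their approach is the closest in spirit to ours. Working with whole flags gives a condition that is also necessary, in the sense of Theorem 4.2. Del Pia and Sommerfeld [8] determine when integer variables destroy the Frank-Wolfe property of a quadratically constrained set.

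**Theorem 4.1.** *Consider (OP) with $p^*$ finite, and put $b_0=p^*$. Suppose that each $f_j$, $j=0,\dots,m$, is of one of the following types:*

*(a) a convex polynomial;*

*(b) a polynomial of degree at most three that is bounded below on $P$;*

*(c) a quadratic function satisfying neither (Hyp$_{b_j}$) nor (Par) on $P$.*

*Then $p^*$ is attained. If all $f_j$ are of type (a) or (b), then the set*

$$U=\{(\beta_0,\dots,\beta_m):\text{ some }x\in P\text{ has }f_j(x)\le\beta_j\text{ for all }j\}$$

*is closed.*

*Proof.* By Proposition 2.1(i), Proposition 3.1 and Theorem 3.1, each $f_j$ is regular at level $b_j$ on $P$. By Lemma 2.2, $M$ is flag-closed and $p^*$ is attained.

For the last claim, let $\beta^k\in U$ converge to $\beta$, with corresponding points $x^k\in P$. We may assume that $(x^k)$ follows a flag. This flag is contained in $P$ and in each of the sets $\{f_j\le\beta_j\}$. So these sets have a common point. $\square$

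The theorems of Frank and Wolfe and of [1] are the case $m=0$, type (b). Belousov's theorem is the case where only type (a) occurs. If a quadratic or cubic objective is bounded below on the polyhedral relaxation $P$, then no family of convex polynomial constraints can destroy attainability.

### 4.2 The converse: no larger class of constraints exists

A *test set* is an asymptote-free convex semialgebraic set. By Section 2, test sets include all sets defined by finitely many convex polynomial inequalities. They are preserved under finite intersections and affine preimages.

We call a semialgebraic set $S\subseteq\mathbb R^n$ *compatible* if, for every $p\ge0$ and every test set $C\subseteq\mathbb R^{n+p}$, each finite infimum of a linear function over $\{(x,y)\in C:x\in S\}$ is attained.

**Theorem 4.2.** *A semialgebraic set is compatible if and only if it is flag-closed. In particular, finite intersections of compatible sets are compatible.*

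*Proof.* Flag-closed semialgebraic sets are compatible by Lemma 2.2 and Proposition 2.1. The last assertion follows from the equivalence and Lemma 2.2(i). It remains to prove that compatible sets are flag-closed.

Compatibility is inherited by intersections with test sets, by affine images and by affine preimages. Indeed, in each case the additional variables and constraints can be included in $C$. Moreover, a compatible set $S$ is closed. For $z$ in its closure, the infimum of $\varepsilon$ subject to $x\in S$ and $|x_i-z_i|\le\varepsilon$ for all $i$ is zero, and it is attained.

Suppose that $S\subseteq\mathbb R^n$ is compatible but not flag-closed, with $n$ minimal. Let $(x^k)$ in $S$ follow a flag $\varphi$ that $S$ does not contain. As $S$ is closed, $r\ge1$. After an affine change of coordinates, $z=0$ and $d_1,\dots,d_r$ are the first $r$ unit vectors. For $0<\delta<1$, the polyhedron

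$$U_\delta=\{x: x_r\ge1/\delta,\ \ x_{i+1}\le\delta x_i\ \text{ for }1\le i<r\}$$

contains $x^k$ for all large $k$.

*Step 1: we have $r=n\ge2$.* Minimize $\varepsilon\ge0$ subject to $x\in S\cap U_\delta$ and $|x_i|\le\varepsilon$ for all $i>r$. The infimum is zero, so $S\cap U_\delta$ meets the flat of $\varphi$. Letting $\delta\to0$, we obtain a sequence that follows $\varphi$ and lies in the section of $S$ by this flat.

If $r<n$, this section is flag-closed by minimality of $n$. Then it contains $\varphi$, a contradiction. So $r=n$. Finally, $n\ne1$, since a semialgebraic subset of $\mathbb R$ that is unbounded above contains a half-line $[u_0,\infty)$.

*Step 2: a region that avoids $S$.* For an even integer $N\ge2$, let

$$W=\{x: x_n\ge N,\ \ x_i\ge x_{i+1}^N\ \text{ for }2\le i<n\},\qquad W^+=\{x\in W:x_1\ge x_2^N\}.$$

Both are test sets, and both contain $\varphi$. The set $W$ places no restriction on $x_1$.

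Consider a nonzero polynomial of degree less than $N$, and order its monomials lexicographically, with $x_1$ most significant. On $W^+$, each of its monomials other than the leading one is at most $1/N$ times the leading one. So, for large $N$, each of the finitely many polynomials defining $S$ has constant sign on $W^+$. Hence $W^+$ either lies in $S$ or is disjoint from it. Since $S$ does not contain $\varphi$, we can fix $N$ with

$$S\cap W^+=\emptyset.\tag{7}$$

*Step 3: the set $S\cap W$ meets every $U_\delta$.* Let $\rho$ delete the first coordinate. The set $\rho(S\cap U_\delta)\subseteq\mathbb R^{n-1}$ is compatible, hence flag-closed by minimality of $n$. It contains $\rho(x^k)$ for large $k$, so it contains the flag $\rho\varphi$. The set $\rho(W)$ contains this flag too, and therefore the two sets intersect. Since $W=\rho^{-1}(\rho(W))$, the claim follows.

*Step 4: a planar obstruction.* The set

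$$E=\{(x_2,x_1):x\in S\cap W\}\subseteq\mathbb R^2$$

is compatible, hence closed. By (7), every $(u,v)\in E$ satisfies $v<u^N$. By Step 3, $E$ contains points with $u\to\infty$ and $v/u\to\infty$. Consequently,

$$h(u)=\max\{v:(u,v)\in E\}$$

is a well-defined semialgebraic function for all large $u$, and $h(u)/u\to\infty$. On some half-line $[u_0,\infty)$, it is differentiable with monotone derivative. This derivative must increase to $+\infty$, so $h$ is convex there. By Proposition 2.1(iii),

$$C=\{(u,v,\varepsilon):\ \varepsilon\ge0,\ \ u-\varepsilon\ge u_0,\ \ v\ge h(u-\varepsilon)+1\}$$

is a test set.

Minimize $\varepsilon$ subject to $(u,v,\varepsilon)\in C$ and $(u,v)\in E$. The value $\varepsilon=0$ is infeasible by the definition of $h$. Each $\varepsilon>0$ is feasible with $v=h(u)$ and $u$ large, because

$$h(u)-h(u-\varepsilon)\ge\varepsilon\,h'(u-\varepsilon)\to\infty.$$

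This contradicts the compatibility of $E$. $\square$

### 4.3 Examples and counterexamples

**Example 1 (compatible nonconvex constraints).** Let $P=\mathbb R^n$.

For $q(x)=x_1x_2$, an isotropic direction has $d_1=0$ or $d_2=0$, where subscripts denote coordinates. If its slope is not identically zero, then $q$ vanishes wherever the slope does, and $d^\top Qe=0$ forces $e^\top Qe=0$. So $x_1x_2\le b$ is flag-closed for every $b\ge0$, although $q$ is neither convex nor bounded below.

For $q(x)=-\|Ax-a\|^2$, all isotropic directions have slope zero. Hence constraints $\|Ax-a\|\ge\rho$ are flag-closed. By Theorem 4.1, any number of constraints of these two kinds can be added to a convex polynomial problem.

**Example 2 (both obstructions for constraints are needed).** On $\mathbb R^2_+$, the inequality $-x_1x_2\le-1$ satisfies (Hyp$_{-1}$) but not (Par). The inequality $x_2-x_1^2\le0$ satisfies (Par) but not (Hyp$_0$).

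**Example 3 (both obstructions for objectives are needed).** On $\mathbb R^2_+$, the function $x_2-x_1^2$ satisfies (Par) but not (Bil). The objectives in Examples 2 and 3 of [7], which go back to Belousov and Klatte [3], satisfy (Par) on $\mathbb R^3$ with $d=(1,0,0)$ and $e=(0,1,1)$.

The following problem is due to Luo and Zhang [16]:

$$\inf\{x_3x_4-2x_1x_2+x_1^2:\ x_3\ge x_1^2,\ x_4\ge x_2^2\}.$$

Its value $-1$ is not attained. On $P=\{x\in\mathbb R^4_+:x_1\le1,\ x_3\le1\}$, its objective satisfies (Bil) with $d=(0,0,0,1)$ and $e=(0,1,0,0)$. It does not satisfy (Par), since its quadratic part vanishes on the recession cone. Theorem 3.2 says that these two classical mechanisms account for every quadratic objective that can fail under asymptote-free convex constraints.

**Example 4 (limits of type (b)).** The quartic $x_1^2+(x_1x_2-1)^2$ of [11] is bounded below on $\mathbb R^2$ and has no minimizer, so the degree cannot be raised. Example 3 shows that boundedness on $P$ cannot be replaced by boundedness on $M$.

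**Remark 2.** The criteria of Section 3 include copositivity testing as a special case. Consider $q(x,v)=x^\top Qx+v$ on $\mathbb R^{n+1}_+$. If $Q$ is copositive, then $q$ is bounded below and has no obstruction. Otherwise (Par) holds, with $d$ the last unit vector. Hence deciding the absence of obstructions is co-NP-hard, by [19].

**Remark 3.** Bomze and Yıldırım [7, Section 6] ask whether their irreducibility result extends to a nonpolyhedral closed convex cone $\mathbb K$ if $a\in\mathbb K^*\setminus\mathbb K^\perp$. Let $A$ be copositive over $\mathbb K$, and suppose that $A-\varepsilon aa^\top$ is not, for any $\varepsilon>0$. Then $y^\top Ay$ has infimum zero on $C=\{y\in\mathbb K:a^\top y=1\}$, and the question is whether it is attained.

In general it is not, as one sees by homogenizing the problem in Example 3; see also [18]. By Theorem 3.2, it is attained if $C$ is asymptote-free and lies in a polyhedron on which $y^\top Ay$ satisfies neither (Par) nor (Bil).

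## 5 Appendix: convex polynomials and convex sets

*Proof of Proposition 2.1.* In each part, let $(x^k)$ follow $\varphi$. The case $r=0$ is clear, so let $r\ge1$ and $d=d_1$.

(i) Let $g$ be a convex polynomial with $\limsup g(x^k)\le b$. For $t\ge0$, apply convexity on the segment from $0$ to $x^k$ at the point $(t/t_{1,k})x^k$, and let $k\to\infty$. This gives $g(td)\le g(0)$. A univariate convex polynomial that is bounded above on a half-line is affine. So $g(td)=g(0)+\sigma t$ with $\sigma\le0$.

For any $x$ and all real $t$,

$$g(x+td)\le\tfrac12g(2x)+\tfrac12g(2td)=\tfrac12g(2x)+\tfrac12g(0)+\sigma t.$$

The left side is a convex polynomial in $t$, so it equals $g(x)+\sigma t$.

If $\sigma<0$, then $\{g\le b\}[d]=\mathbb R^n$. If $\sigma=0$, apply Lemma 2.3 with $P=\mathbb R^n$. Then $g(y^k)=g(x^k)$, and by induction on $r$ the set $\{g\le b\}$ contains $\varphi'$. It is invariant along $d$, so it contains $\varphi$.

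(ii) Flag-closed sets have closed linear images by Lemma 2.2(ii). Conversely, let $C$ be convex and asymptote-free, with $x^k\in C$. Then $d$ is a recession direction of $C$. Hence

$$C[d]=C+\mathbb Rd=\pi^{-1}(\pi(C)),$$

where $\pi$ is the orthogonal projection onto $d^\perp$. The set $\pi(C)$ is asymptote-free, and $(\pi(x^k))$ follows $(\pi z;\pi d_2,\dots,\pi d_r)$. By induction on $r$, the set $\pi(C)$ contains this flag. So $C[d]$ contains $(z;d_2,\dots,d_r)$, which means that $C$ contains $\varphi$.

(iii) Let $E$ be the epigraph, with $x^k\in E$. It is closed and convex, and its only recession directions are the nonnegative multiples of $(0,1)$. Hence $E[d]$ is the half-plane $H=[u_0,\infty)\times\mathbb R$. Since $x^k\in H$, the polyhedron $H$ contains $\varphi$. As $H[d]=H=E[d]$, so does $E$. $\square$

## 6 Conclusion and outlook

A semialgebraic constraint preserves attainability for all linear objectives over asymptote-free convex semialgebraic sets, with auxiliary variables allowed, exactly if it is flag-closed. This property can be checked one constraint at a time. It allows convex polynomials and cubics bounded below on a polyhedron to be combined freely. For quadratic functions on a polyhedron, we obtained complete lists of obstructions, both for constraints and for objectives under asymptote-free convex constraints.

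Two questions remain open. Proposition 3.1 gives only a sufficient condition for cubic inequalities, and it would be interesting to have a finite list of obstructions in degree three. It is also natural to ask for a version of flag-closedness, based on rational flats, that covers integer variables and extends the results of [8].
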